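# Large deviations for a minimum cost assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum cost $C_n$ of an $n\times n$ assignment problem with independent, identically distributed nonnegative costs $\omega$. Interpreting the Laplace transform of $C_n$ as a volume, we determine it within a factor $\exp(4\sqrt{n\log n})$ for every cost distribution. If $\Pr(\omega\le x)\sim x^d$ as $x\downarrow0$, this gives the exact exponential rate of the lower tail for every $d>0$. We prove a full large deviation principle if, in addition, $d\ge1$, the density is log-concave, and $\Pr(\omega>x)\le e^{-x^d}$. This covers exponential and uniform costs. The rate function has a phase transition of infinite order. For $d=1$ it equals $\log(1/x)$ for $x\le1/4$, and exceeds $\log(1/x)$ by $\exp(-(\pi+o(1))/\sqrt{4x-1})$ as $x\downarrow1/4$.

## 1 Introduction

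A company has to send $n$ employees to $n$ sites, one to each site. Sending employee $i$ to site $j$ costs $\omega_{ij}\ge0$, so the least total cost is

$$C_n=\min_{\sigma}\sum_{i=1}^n\omega_{i\sigma(i)},$$

where $\sigma$ ranges over the permutations. This is the $\lambda$-assignment problem of Tokuyama and Nakano [TN] with $\lambda=(1,\dots,1)$. They regard the rows of the cost matrix as points, characterize the optimum by a *splitter* of these points, and study tail probabilities for the splitter of a random sample. We use the same geometry to find the tail probabilities of the cost.

**Definition 1.** The costs have *pseudo-dimension* $d>0$ if they are independent copies of a variable $\omega\ge0$ with $\Pr(\omega\le x)/x^d\to1$ as $x\downarrow0$. The *normalized cost* is $Z_n=n^{1/d-1}C_n$.

Exponential costs of mean one and uniform costs on $[0,1]$ have $d=1$, so that $Z_n=C_n$.

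**Problem 1.** Find the limits of $\frac1n\log\Pr(Z_n\le x)$ and $\frac1n\log\Pr(Z_n\ge x)$.

The typical behavior of $Z_n$ is well understood. For $d=1$, Mézard and Parisi [MP] predicted the limit $\pi^2/6$, and Aldous [A] proved it. Limits in other pseudo-dimensions are due to Wästlund [W2] and Larsson [L]. For exponential costs, the exact mean [LW, NPS] and variance [W1] are known. For $d=1$, Talagrand [T] bounded the fluctuations up to logarithmic factors, and Mordant [Mor] recently proved a central limit theorem. Wästlund [W3] gave a recursion for the moment generating function under exponential costs.

Large deviations have been studied by the non-rigorous replica method [PR, MPS]. We know of no earlier rigorous solution of Problem 1, even for exponential costs. Our solution uses the following function.

**Definition 2.** A *profile* is a bounded nondecreasing function $g$ on $(0,1)$. Let $f_g$ be a random variable with

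$$\Pr(f_g>r)=e^{-R_g(r)},\qquad R_g(r)=\int_0^1(r-g(u))_+^d\,du.$$

Put $\psi(0)=0$, and for $t\neq0$ put $\psi(t)=t\cdot\sup_g\Phi_t(g)$, where

$$\Phi_t(g)=\frac1t\log E\,e^{tf_g}-\frac1t\int_0^1\log\Big(\frac1u\int_0^ue^{tg(v)}dv\Big)du.$$

We prove four results.

- For every cost distribution on $[0,\infty)$ and every $t<0$, a minimization over $n$ variables gives $E\,e^{tC_n}$ within a factor $\exp(4\sqrt{n\log n})$ (Theorem 1).
- In every pseudo-dimension, the lower tail of $Z_n$ has the exponential rate $\sup_{t<0}(tx-\psi(t))$ (Theorem 2).
- This rate equals the one given by the union bound over all $n!$ assignments if and only if $x\le x_c=d/(4\Gamma(d+1)^{1/d})$. As $x\downarrow x_c$, the two rates differ by $\exp(-(\pi+o(1))/\sqrt{x/x_c-1})$ (Theorem 3).
- If $d\ge1$, the density is log-concave, and $\Pr(\omega>x)\le e^{-x^d}$, then $Z_n$ satisfies a large deviation principle. Its rate function is $I(x)=\sup_t(tx-\psi(t))$ and has a unique zero (Theorem 4).

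Table 1 shows the outcome in the two classical models.

| $x$ | rate $I(x)$ |
|---|---|
| $0<x\le1/4$ | $\log(1/x)$ |
| $x\downarrow1/4$ | $\log(1/x)+\exp\big(-(\pi+o(1))/\sqrt{4x-1}\big)$ |
| $1/4<x<\pi^2/6$ | larger than $\max(0,\log(1/x))$ |
| $x=\pi^2/6$ | $0$ |
| $x>\pi^2/6$ | positive and finite |

Table 1: The rate function for exponential or uniform costs

The number 4 is known from the planted matching problem. Moharrami, Moore and Xu [MMX] found it as the recovery threshold for exponential weights. Ding, Wu, Xu and Yang [DWXY] found the threshold for general weights, and proved for exponential weights that the recovery error has a transition of infinite order, as predicted in [SSZ]. Those results concern the typical error in a planted instance. Note 1 explains how they relate to ours.

## 2 A geometric interpretation

We use the splitter characterization of [TN, Theorem 1], which is a form of linear programming duality. A permutation $\sigma$ is optimal if and only if there is a vector $g\in\mathbf R^n$ such that

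$$\omega_{i\sigma(i)}+g_{\sigma(i)}=\min_j(\omega_{ij}+g_j)\qquad(i=1,\dots,n).\tag{2.1}$$

Up to a common shift of its coordinates, $-g$ is the splitter.

In this section the rows are independent copies of an arbitrary random vector $(\omega_1,\dots,\omega_n)\in[0,\infty)^n$. For $y\ge0$, put

$$h_t(y)=E\max_jy_je^{t\omega_j}\quad(t<0),\qquad h_t(y)=E\min_jy_je^{t\omega_j}\quad(t>0).$$

If $y_j=e^{tg_j}$, both expressions equal $E\exp(t\min_j(\omega_j+g_j))$. Define

$$K_t=\begin{cases}\{x\ge0:\langle x,y\rangle\le h_t(y)\text{ for all }y>0\}&(t<0),\\ \{x\ge0:\langle x,y\rangle<h_t(y)\text{ for some }y>0\}&(t>0).\end{cases}$$

For $t<0$, this set is compact and convex. It is also *down-closed*: if $0\le x'\le x\in K_t$, then $x'\in K_t$. Such bodies are the max-zonoids of Molchanov [Mol].

The next identity is an analogue of Vitale's formula for random determinants [V], and a weighted form of Postnikov's volume formula for sums of simplices [Po]. See also Xu [X] for an exact averaging identity for matching costs.

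**Proposition 1.** *For every real $t\ne0$, $\;E\,e^{tC_n}=n!\,\mathrm{vol}(K_t)$.*

*Proof.* Approximate the costs from below by an increasing sequence of finitely valued costs. Then $E\,e^{tC_n}$ and $h_t$ converge monotonically. The sets $K_t$ decrease to their limit if $t<0$, and increase to it if $t>0$. So we may assume that a row takes finitely many values $p^a$, with probabilities $\pi_a>0$.

Let $t<0$. Let $\Delta(p)$ be the simplex with vertices $0$ and $e^{tp_j}\mathbf e_j$, $j=1,\dots,n$. Then $K_t=\sum_a\pi_a\Delta(p^a)$, since both sets are down-closed and have the same support function on positive vectors.

We use the mixed volume $V$, normalized by $V(K,\dots,K)=\mathrm{vol}(K)$. It is multilinear and monotone [S, Chapter 5]. Multilinearity gives

$$\mathrm{vol}(K_t)=E\,V(\Delta_1,\dots,\Delta_n),$$

where $\Delta_i$ is the simplex of the $i$-th row. Take $\sigma$ and $g$ as in (2.1), and let $f_i$ be the minimum there. With $B=\mathrm{diag}(e^{tg_j})$,

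$$e^{tf_i}[0,\mathbf e_{\sigma(i)}]\subset B\Delta_i\subset e^{tf_i}\Delta(0).$$

The $n$ unit segments have mixed volume $1/n!$, and so do $n$ copies of $\Delta(0)$. Hence

$$n!\,V(\Delta_1,\dots,\Delta_n)=e^{t\sum f_i}/\det B=e^{tC_n}.$$

This proves the identity for $t<0$.

Since $E\,e^{tC_n}$ is entire in $t$, it now suffices to show that $\mathrm{vol}(K_t)$ is given by one entire function for both signs of $t$. For $t>0$, the complement of $K_t$ in the orthant is the polyhedron

$$\sum_a\pi_a\,\mathrm{conv}\{e^{tp^a_j}\mathbf e_j:1\le j\le n\}+[0,\infty)^n.$$

For either sign, a ray from the origin into the open orthant leaves $K_t$ through a facet with a strictly positive normal $(e^{tg_j})_j$. Indeed, a nonnegative normal with a zero coordinate defines a face lying in a coordinate hyperplane. So $\mathrm{vol}(K_t)$ is the total volume of the pyramids with apex $0$ over the facets with positive normals.

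Let $f_a=\min_j(p^a_j+g_j)$, and let $S_a$ be the convex hull of those $\mathbf e_j$ for which $j$ attains this minimum. The face with normal $(e^{tg_j})_j$ is

$$\mathrm{diag}(e^{-tg_j})\sum_a\pi_ae^{tf_a}S_a.$$

It is a facet exactly when $\sum_aS_a$ has dimension $n-1$. This condition does not involve $t$, and holds for finitely many $g$ up to common shifts.

The pyramid over $\sum_am_aS_a$ has height $\sum_a m_a/\sqrt n$, so its volume is a polynomial in the positive numbers $m_a$. Each of our pyramids therefore has volume $e^{-t\sum g_j}$ times a fixed polynomial in the numbers $\pi_ae^{tf_a}$. Their sum is the required entire function. ∎

## 3 A formula for arbitrary cost distributions

From now on, the law of a row is invariant under permutations of its coordinates. This holds whenever all costs are independent and identically distributed.

Then $K_t$ is symmetric, and it suffices to consider its part where $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. Let $D$ be this part, written in the coordinates $z_j=x_j-x_{j+1}$. Put $Y_j=y_1+\dots+y_j$. The change of coordinates preserves volume, so

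$$E\,e^{tC_n}=(n!)^2\mathrm{vol}(D),\qquad\langle x,y\rangle=\sum_jz_jY_j.\tag{3.1}$$

A single vector $y$ cuts off the simplex $D_y=\{z\ge0:\sum_j z_jY_j\le h_t(y)\}$, for which

$$(n!)^2\mathrm{vol}(D_y)=\frac{h_t(y)^n}{\prod_{j=1}^n(Y_j/j)}.\tag{3.2}$$

We show that, for $t<0$, the smallest of these simplices has nearly the volume of $D$. We need a lower bound for the volume of a polytope studied by Stanley and Pitman [SP].

**Lemma 1.** *Let $x_1>\dots>x_n>x_{n+1}=0$, $z_j=x_j-x_{j+1}$, and $\eta,\gamma>0$. The set of $\xi$ with $\xi_1\ge\dots\ge\xi_n\ge0$ and $\xi_j\le x_j+\eta$ for all $j$ has volume at least*

$$\Big(1+\frac1\gamma\Big)^{\gamma n}\Big(\frac{\eta}{x_1+\eta}\Big)^\gamma\prod_jz_j.$$

*Proof.* Put $u_j=x_j+\eta-\xi_j$ and $u_{n+1}=\eta$. The set is given by $0\le u_j\le u_{j+1}+z_j$. Its volume is at least the integral of $(u_1/(x_1+\eta))^\gamma$ over it. By the weighted inequality of arithmetic and geometric means,

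$$\int_0^{u+z}v^\gamma dv=\frac{(u+z)^{\gamma+1}}{\gamma+1}\ge\Big(1+\frac1\gamma\Big)^\gamma z\,u^\gamma.$$

Apply this while integrating over $u_1,\dots,u_n$ in turn. ∎

**Theorem 1.** *Let $n\ge2$ and $t<0$. Let the rows be independent copies of a permutation-invariant random vector in $[0,\infty)^n$. Put*

$$V_n=\inf_{y_1\ge\dots\ge y_n>0}\ \frac{\big(E\max_jy_je^{t\omega_{1j}}\big)^n}{\prod_{j=1}^n\frac{y_1+\dots+y_j}{j}}.$$

*Then $\;e^{-4\sqrt{n\log n}}\,V_n\le E\,e^{tC_n}\le V_n$.*

*Proof.* The upper bound follows from $D\subset D_y$.

For the lower bound, let $z^*$ maximize $\prod_jz_j$ on $D$, and let $x^*\in K_t$ be the corresponding point. The set $D$ has nonempty interior, so $z^*>0$. By optimality, $\sum_jz_j/z_j^*\le n$ on $D$.

Define $y^*$ by $Y_j^*=1/z_j^*$. The coordinates of $x^*$ are positive and distinct, so $\langle x,y^*\rangle$ has a local maximum on $K_t$ at $x^*$. By convexity this maximum is global, and its value is $n$. Decreasing a coordinate of $x^*$, or exchanging two coordinates, keeps the point in $K_t$. Hence $y_1^*\ge\dots\ge y_n^*\ge0$.

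Let $J$ be the first index maximizing $y_j^*e^{t\omega_{1j}}$. The point with coordinates $E(e^{t\omega_{1j}}\mathbf 1_{J=j})$ lies in $K_t$, and its inner product with $y^*$ is $h_t(y^*)$. Thus $h_t(y^*)\le n$. By continuity in $y$,

$$V_n\le n!\,n^n\prod_jz_j^*.\tag{3.3}$$

The point $(x_1^*/n)(1,\dots,1)$ lies in $K_t$, being the average of the points $x_1^*\mathbf e_j$. So, for $x=x^*$ and $\eta=x_1^*/n^2$, the set in Lemma 1 is contained in $(1+1/n)K_t$. Since $(1+1/\gamma)^\gamma\ge e^{1-1/(2\gamma)}$,

$$\mathrm{vol}(D)\ge\exp\Big(n-1-\frac n{2\gamma}-\gamma\log(1+n^2)\Big)\prod_jz_j^*.$$

Choose the best $\gamma$, and use (3.1), (3.3) and $n!\,e^n\ge n^n$. We obtain

$$E\,e^{tC_n}\ge V_n\exp\big(-1-\sqrt{2n\log(1+n^2)}\big),$$

which implies the claim for $n\ge2$. ∎

## 4 The lower tail

In the rest of the paper the costs have pseudo-dimension $d$. We apply Section 3 to the costs $n^{1/d}\omega_{ij}$, whose minimum assignment cost is $nZ_n$. The symbol $h_t$ now refers to these costs. Put

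$$\Lambda_n(x)=-n\log\Pr(n^{1/d}\omega>x).$$

This function vanishes for $x\le0$, and $\Lambda_n(x)/x^d\to1$ uniformly on each interval $(0,R]$.

Let $t=-s<0$. For an integrable function $y\ge0$ on $(0,1)$, put

$$G_y(r)=\int_0^1\Big(\log\frac{y(u)}r\Big)_+^d\,du,\qquad H_s(y)=\int_0^\infty\big(1-e^{-s^{-d}G_y(r)}\big)dr.\tag{4.1}$$

Equivalently, $H_s(y)$ is the expected maximum of $y(u)e^{-sx}$ over the points $(u,x)$ of a Poisson process on $(0,1)\times(0,\infty)$ with intensity $du\,d(x^d)$. Hence $H_s$ is monotone and subadditive, and

$$H_s(y)\le b\int_0^1y,\qquad b=\Gamma(d+1)s^{-d}.\tag{4.2}$$

In particular, $H_s$ is continuous in $L^1$. If $y=e^{-sg}$, then $H_s(y)=E\,e^{-sf_g}$. With $Y(u)=\int_0^uy$, Definition 2 becomes

$$e^{\psi(-s)}=\inf_y\,H_s(y)\exp\Big(-1-\int_0^1\log Y(u)\,du\Big).\tag{4.3}$$

Here $y$ is nonincreasing and bounded away from $0$ and $\infty$. The infimum is unchanged if we allow all nonzero nonincreasing integrable $y\ge0$. This follows by truncation and dominated convergence, since $uY(1)\le Y(u)\le Y(1)$.

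Keeping only one Poisson point with $x\le1/s$, if there is one, gives $H_s(y)\ge e^{-1}(1-e^{-s^{-d}})Y(1)$. Therefore

$$\psi(-s)\ge-2+\log(1-e^{-s^{-d}}).\tag{4.4}$$

We identify a vector $y\in\mathbf R^n$ with the step function equal to $y_j$ on $((j-1)/n,j/n]$.

**Lemma 2.** *Fix $s,\varepsilon>0$. For all large $n$ and all vectors $y\ge0$,*

$$(1-\varepsilon)H_s(y)\le h_{-s}(y)\le(1+\varepsilon)H_s(y)+\varepsilon\max_jy_j.$$

*Proof.* By independence,

$$h_{-s}(y)=\int_0^\infty\Big(1-\exp\Big(-\frac1n\sum_j\Lambda_n\big(s^{-1}\log(y_j/r)\big)\Big)\Big)dr.$$

Fix a large integer $R$. The range $r\le e^{-sR}\max_jy_j$ contributes at most $e^{-sR}\max_jy_j$. In the remaining range, all arguments of $\Lambda_n$ are at most $R$. Concavity of $a\mapsto1-e^{-a}$ then gives the upper bound.

For the lower bound, use $\Lambda_n(x)\ge(1-\varepsilon/2)\min(x,R)^d$ for $x>0$. By concavity, $h_{-s}(y)$ is at least $1-\varepsilon/2$ times the expected maximum over the Poisson points with $x\le R$.

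It remains to bound the contribution of the other points. Let $M(m)$ be the expected maximum of $y$ over a Poisson number, with mean $m$, of uniform points. This function is concave and $M(0)=0$. So the points with $k<x\le k+1$ contribute at most $e^{-sk}(k+1)^dM(1)$. On the other hand, $H_s(y)\ge e^{-s}M(1)$. Summing over $k\ge R$ gives at most $(\varepsilon/2)H_s(y)$, for an $R$ that does not depend on $y$. ∎

**Theorem 2.** *Let the costs have pseudo-dimension $d>0$. Then*

$$\lim_{n\to\infty}\frac1n\log E\,e^{tnZ_n}=\psi(t)\qquad(t<0),$$

*and $\psi$ is differentiable on $(-\infty,0)$. For every $x>0$,*

$$\lim_{n\to\infty}\frac1n\log\Pr(Z_n\le x)=-I_-(x),\qquad\text{where } I_-(x)=\sup_{t<0}\,(tx-\psi(t)).$$

*Proof.* For the first limit, by Theorem 1 it suffices to show that $V_n^{1/n}\to e^{\psi(-s)}$.

For a nonincreasing vector $y$, the running mean $Y(u)/u$ is nonincreasing and equals $Y_j/j$ at $u=j/n$. Thus

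$$\prod_j(Y_j/j)\le\exp\Big(n\int_0^1\log(Y(u)/u)\,du\Big).$$

Lemma 2 and (4.3) give $V_n^{1/n}\ge(1-\varepsilon)e^{\psi(-s)}$ for large $n$.

Conversely, fix a nonincreasing function $y$ bounded away from $0$ and $\infty$, and take its averages over the $n$ intervals. These step functions converge to $y$ in $L^1$. Moreover, $\frac1n\sum_j\log(Y_j/j)$ is a Riemann sum for $\int\log(Y(u)/u)du$. Lemma 2 gives the matching upper bound.

As a limit of convex functions, $\psi$ is convex on $(-\infty,0)$. On the other hand, each $H_s(y)$ is concave in $\rho=s^{-d}$ by (4.1). So $e^{\psi(-s)}$ is concave in $\rho$ by (4.3). A corner of $\psi$ would therefore be both convex and concave. Hence $\psi$ is differentiable, and $\psi'$ is continuous. Since $\psi$ is nondecreasing, (4.4) shows that $\psi'(t)\to0$ as $t\to-\infty$.

Markov's inequality gives the upper bound on $\Pr(Z_n\le x)$. For the lower bound, take $t<0$ with $\psi'(t)<x$, and reweight the probability measure by $e^{tnZ_n}$. Under the new measure, $Z_n\to\psi'(t)$ in probability, by Markov's inequality and the differentiability of $\psi$ at $t$. Therefore

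$$\liminf\frac1n\log\Pr(Z_n\le x)\ge\psi(t)-t\psi'(t).$$

Let $t$ increase to $t_x=\sup\{t<0:\psi'(t)<x\}$. If $t_x<0$, the right side tends to $\psi(t_x)-t_xx\ge-I_-(x)$. If $t_x=0$, the right side is at least $\psi(t)\ge tx-I_-(x)$, which tends to $-I_-(x)$. ∎

## 5 A phase transition

Summing over all $n!$ assignments gives the bound $\psi(-s)\le\log(b/e)$. It also follows from (4.2) and (4.3), by taking $y=\tau^{-1}\mathbf 1_{(0,\tau)}$ and letting $\tau\to0$. We study the deficit

$$\delta(s)=\log(b/e)-\psi(-s)\ge0.$$

Put $s_c=4\Gamma(d+1)^{1/d}$ and $\kappa=4^db=(s_c/s)^d$. The following is the key proposition.

**Proposition 2.** *We have $\delta(s)=0$ if and only if $\kappa\le1$. As $\varepsilon=\kappa-1\downarrow0$,*

$$\delta(s)=\exp\big(-(\pi+o(1))\sqrt{d/\varepsilon}\big).$$

*Proof.* For a nonincreasing $y$, let $N(r)$ be the length of $\{u:y(u)>r\}$. Put

$$A=\int_0^1u\,y(u)\,du=\frac12\int_0^\infty N^2,\qquad \hat G(r)=\frac{G_y(r)}{\Gamma(d+1)}=\int_0^\infty N(re^w)\frac{d(w^d)}{\Gamma(d+1)}.$$

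Then $\int\hat G=\int N=\int y$, and $H_s(y)=\int(1-e^{-b\hat G})$.

Let $\nu(x)=e^{x/2}N(e^x)$, so that $\|\nu\|_2^2=2A$. We have $e^{x/2}\hat G(e^x)=2^d\,T\nu(x)$, where $T\nu(x)=E\,\nu(x+W)$ and $W$ has the gamma distribution with shape $d$ and scale $2$. The Fourier multiplier of $T$ has squared modulus $(1+4\xi^2)^{-d}$. Hence

$$\frac b2\int_0^\infty\hat G^2=\kappa qA,\qquad q=\frac{\|T\nu\|_2^2}{\|\nu\|_2^2}\le1.\tag{5.1}$$

For $d=1$, the bound $q\le1$ is Hardy's inequality with its constant 4.

*Upper bound on $\delta$.* Normalize $\int y=1$, so that $A\le1/2$. Since $1-e^{-a}\ge a-a^2/2$, we have $H_s(y)/b\ge1-\kappa qA$. By Jensen's inequality, $\exp\int\log Y\le\int Y=1-A$. Thus (4.3) gives

$$e^{-\delta(s)}\ge\inf_y\frac{1-\kappa qA}{1-A}.\tag{5.2}$$

In particular, $\delta(s)=0$ if $\kappa\le1$.

Now let $\kappa=1+\varepsilon$. The ratio in (5.2) is at least $1-2\varepsilon A$, and it is at least $1$ unless $1-q\le\varepsilon$. So it suffices to prove the following claim: if $1-q\le\varepsilon$ and $A\ge e^{-\ell/\sqrt\varepsilon}$ along a sequence with $\varepsilon\to0$, where $\ell>0$ is fixed, then $\ell\ge\pi\sqrt d$.

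Since $N(r)\le\min(1,1/r)$, we have $\nu(x)^2\le e^{-|x|}$. So at most a fraction $\varepsilon$ of $\|\nu\|_2^2$ lies outside $|x|\le\ell/\sqrt\varepsilon+\log(1/\varepsilon)$. Let $\nu_\varepsilon$ be the function $\nu(x/\sqrt\varepsilon)$, scaled to have norm one in $L^2$. With the unitary Fourier transform, the condition $1-q\le\varepsilon$ reads

$$\int\frac{1-(1+4\varepsilon\xi^2)^{-d}}{\varepsilon}\,|\hat\nu_\varepsilon(\xi)|^2d\xi\le1.$$

The weight in this integral increases with $|\xi|$, and tends to $4d\xi^2$ locally uniformly. Thus both $|\nu_\varepsilon|^2$ and $|\hat\nu_\varepsilon|^2$ are tight. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$.

The limit $\nu_*$ has norm one, vanishes outside $[-\ell,\ell]$, and satisfies $4d\|\nu_*'\|_2^2\le1$. Wirtinger's inequality gives $\|\nu_*'\|_2^2\ge\pi^2/(4\ell^2)$. The claim follows.

*Lower bound on $\delta$.* Fix $\eta>0$, and let $L=(1+\eta)\pi\sqrt{d/\varepsilon}$. Start with the function $\cos(\pi x/2L)$ on $[-L,L]$, extended by zero. Let $x_0\in(-L,0)$ be the point where its logarithmic derivative is $1/2$. To the left of $x_0$, replace it by the multiple of $e^{x/2}$ that keeps it continuous. Call the result $\nu_1$.

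Then $\nu_1\le1$ and $\nu_1'\le\nu_1/2$. The cosine is log-concave, so the replacement only increases it, and $\|\nu_1\|_2^2\ge L$. Also $\|\nu_1'\|_2^2\le(\pi/2L)^2(L+1)$.

Take $\nu=\varepsilon^2e^{-L/2}\nu_1$. The corresponding $N$ is nonincreasing and at most $\varepsilon^2$. It comes from a nonincreasing function $y_0$ of mass $m=\int N\le2\varepsilon^2$. Let $A$, $q$ and $\hat G$ refer to $y_0$. Since $(1+4\xi^2)^{-d}\ge1-4d\xi^2$,

$$q\ge1-\frac{d\pi^2}{L^2}\Big(1+\frac1L\Big),\qquad A\ge\frac12\varepsilon^4Le^{-L}.$$

So $\kappa q-1\ge c\varepsilon$ for small $\varepsilon$, where $c>0$ depends on $\eta$.

Use $y=y_0+(1-m)\tau^{-1}\mathbf 1_{(0,\tau)}$ in (4.3). Minkowski's inequality gives $\|\hat G\|_3\le3^d\|N\|_3$, so $\int\hat G^3=O(\varepsilon^2A)$. By subadditivity, (4.2), (5.1) and $1-e^{-a}\le a-a^2/2+a^3/6$,

$$H_s(y)/b\le1-m+H_s(y_0)/b\le1-\kappa qA+O(\varepsilon^2A).$$

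As $\tau\to0$, we have $Y(u)\to1-\int_u^1y_0$. The subtracted term is at most $2\varepsilon^2$ and has integral $A$. Hence $-\int\log Y\to A+O(\varepsilon^2A)$. Altogether,

$$\delta(s)\ge(\kappa q-1-O(\varepsilon^2))A\ge\frac c4\,\varepsilon^5Le^{-L}.$$

Since $\eta$ is arbitrary, the asymptotic formula follows.

Finally, $e^{\psi(-s)}$ is a positive concave function of $b$, so $\delta$ is nondecreasing in $b$. Hence $\delta>0$ for all $\kappa>1$. ∎

The rate that corresponds to the bound $\psi(-s)\le\log(b/e)$ is

$$I_1(x)=\sup_{s>0}\big(-sx-\log(b/e)\big)=d\log(d/x)-d+1-\log\Gamma(d+1).$$

For $d=1$, this is $\log(1/x)$.

**Theorem 3.** *Let $d>0$ and $x_c=d/(4\Gamma(d+1)^{1/d})$. Then $I_-(x)=I_1(x)$ for $0<x\le x_c$, and $I_-(x)>I_1(x)$ for $x>x_c$. As $x\downarrow x_c$,*

$$I_-(x)-I_1(x)=\exp\Big(-\frac{\pi+o(1)}{\sqrt{x/x_c-1}}\Big).$$

*Proof.* Note that $x_c=d/s_c$. If $x\le x_c$, then $s=d/x$ satisfies $s\ge s_c$ and $\psi'(-s)=x$. So the supremum defining $I_-(x)$ is attained at $t=-s$, and equals $I_1(x)$.

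In general, with $v=sx/d$,

$$I_-(x)-I_1(x)=\sup_{s>0}\big(\delta(s)-d(v-1-\log v)\big).\tag{5.3}$$

Let $\alpha=x/x_c-1>0$. Taking $s=d/x$ gives $v=1$ and $\kappa=(1+\alpha)^d$. Proposition 2 then yields the strict inequality and the asymptotic lower bound.

For the upper bound, observe that $\delta(s)=o((s_c-s)^2)$ as $s\uparrow s_c$. So $\psi$ is not affine on any interval starting at $-s_c$, and $\psi'(-s)>x_c$ for all $s<s_c$. For small $\alpha$, the supremum in (5.3) is therefore attained at some $s=s_c/(1+\alpha')$, where $\alpha'>0$ and $\alpha'\to0$ as $\alpha\to0$.

There $v=(1+\alpha)/(1+\alpha')$. The supremum is nonnegative, so $(\alpha-\alpha')^2=O(\delta(s))=o(\alpha'^2)$. Hence $\alpha'\sim\alpha$. The right side of (5.3) is at most $\delta(s)$, and Proposition 2 completes the proof. ∎

**Corollary 1.** *Let $d=1$ and $0<\eta<4$. For all large $n$, the function $z\mapsto E\,e^{zC_n}$ has a complex zero in the disk $|z+4n|<\eta n$.*

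*Proof.* Otherwise, along a subsequence, the functions $\frac1n\log E\,e^{nzC_n}$ are analytic in $|z+4|<\eta$. They have nonpositive real part, and converge to $\psi$ on the real diameter. By Montel's theorem, $\psi$ is analytic near $-4$. This contradicts Proposition 2. ∎

**Note 1.** Suppose the costs have a density. Plant a matching by reweighting the law of each diagonal cost by $\exp(-sn^{1/d}\omega)$. By symmetry, the probability that the planted matching is optimal equals

$$\frac{E\,e^{-snZ_n}}{n!\,\big(E\exp(-sn^{1/d}\omega)\big)^n}=e^{-n\delta(s)+o(n)}.$$

This explains why $s_c$ agrees with the recovery threshold of [MMX, DWXY].

## 6 The upper tail

If $d<1$, the upper tail is not exponentially small in $n$. Indeed, all costs in the first row exceed $xn^{1-1/d}$ with probability $e^{-O(n^d)}$. In this section we assume the following condition, in addition to pseudo-dimension $d$.

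**(U)** $d\ge1$, $\omega$ has a log-concave density, and $\Pr(\omega>x)\le e^{-x^d}$ for all $x\ge0$.

The laws $\Pr(\omega\le x)=x^d$ on $[0,1]$ and $\Pr(\omega>x)=e^{-x^d}$ satisfy (U) for all $d\ge1$. For $d=1$, the last requirement follows from log-concavity.

Put $t_d=1$ if $d=1$, and $t_d=\infty$ if $d>1$. Note that $\Phi_t(g)$ is unchanged when a constant is added to $g$, and that

$$E\,e^{tf_g}=\int_{-\infty}^\infty te^{tr-R_g(r)}dr\qquad(t>0).\tag{6.1}$$

In Lemma 3 and Proposition 3, the letters $c$ and $C$ denote positive constants that depend only on $t$ and $d$.

**Lemma 3.** *Let $d\ge1$ and $0<t<t_d$. Every profile with $E\,e^{tf_g}=1$ satisfies $\int g\ge c\int|g|-C$ and $\Phi_t(g)\le C$.*

*Proof.* Choose $t<t'<a$, with $a=1$ if $d=1$. Then $x^d\ge ax-C$ for $x\ge0$.

The range $r<-1$ contributes at most $e^{-t}<1$ to (6.1). Hence $R_g(r)\le t'r+C$ for some $r\ge-1$. Put $\theta=t'/a<1$, and replace $r$ by $\max(r,0)$. This gives an $r\ge0$ with

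$$\int_0^1(r-g)_+\le\theta r+C.\tag{6.2}$$

Since $(r-g)_+=g_-+(r-g_+)_+$, we get $\int g_-\le\theta r+C$. Since $(r-g)_+\ge r-g$, we get $\int g\ge(1-\theta)r-C$. Together with $|g|=g+2g_-$, these prove the first claim.

Restricting (6.2) to $(0,\theta)$ gives $\int_0^\theta g\ge-C$. The second claim follows, because $\frac1u\int_0^ue^{tg}\ge(1-\theta)e^{tg(\theta u)}$. ∎

**Proposition 3.** *Under (U), $\;\frac1n\log E\,e^{tnZ_n}\to\psi(t)<\infty$ for $0<t<t_d$.*

*Proof.* Finiteness follows from Lemma 3. By the rearrangement inequality, $D$ is the union of the sets $\{z\ge0:\sum_j z_jY_j<h_t(y)\}$ over the nondecreasing vectors $y>0$.

For the lower bound, fix a profile $g$. Let $y_j=e^{tg_j}$ be the average of $e^{tg}$ over the $j$-th interval. Then

$$h_t(y)=\int te^{tr}\exp\Big(-\frac1n\sum_j\Lambda_n(r-g_j)\Big)dr.$$

Fatou's lemma gives $\liminf h_t(y)\ge E\,e^{tf_g}$. The Riemann sums $\frac1n\sum_j\log(Y_j/j)$ converge to the outer integral in the definition of $\Phi_t(g)$. So (3.1) and (3.2) give $\liminf\frac1n\log E\,e^{tnZ_n}\ge t\Phi_t(g)$.

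For the upper bound, stochastic domination lets us assume $\Pr(\omega>x)=e^{-x^d}$. Then $h_t(y)=E\,e^{tf_g}$ exactly, where $g$ is the step function with $y=e^{tg}$. Normalize $h_t(y)=1$. The running mean of $y$ is now nondecreasing, so

$$\frac{n!}{\prod_jY_j}\le e^{nt\Phi_t(g)}\le e^{n\psi(t)}.$$

We cover $D$ by countably many slightly larger simplices. Fix $0<\varepsilon<1$, and put $k_j=\lfloor\varepsilon^{-1}\log Y_j\rfloor$. Then $D_y$ lies in the simplex $D'_k=\{z\ge0:\sum_jz_je^{\varepsilon k_j}\le1\}$, and

$$(n!)^2\mathrm{vol}(D'_k)\le e^{\varepsilon n}\frac{n!}{\prod_jY_j}\le e^{n(\psi(t)+\varepsilon)}.\tag{6.3}$$

Let $M=\sum_j|k_j|$. Since $y_j\le Y_j\le ny_j$, the first claim of Lemma 3 also gives

$$(n!)^2\mathrm{vol}(D'_k)\le\exp(Cn\log n-c\varepsilon M).\tag{6.4}$$

The sequence $k$ is nondecreasing. It is therefore determined by two integer partitions of total size $M$, formed by its positive and its negative entries. So at most $e^{C\sqrt M}$ sequences have a given value of $M$.

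Use (6.3) for $M\le n^{3/2}$, and (6.4) for larger $M$. This yields

$$E\,e^{tnZ_n}\le\exp\big(n(\psi(t)+\varepsilon)+O(n^{3/4})\big)+o(1).$$

Since $\psi(t)\ge0$ and $\varepsilon$ is arbitrary, the proposition follows. ∎

Next we locate the zero of the rate function. Put

$$\Phi_0(g)=E\,f_g-\int_0^1g(u)\log(1/u)\,du,\qquad\beta_d=\sup_g\Phi_0(g).$$

**Lemma 4.** *For $d\ge1$, $\psi$ is differentiable at $0$, and $\psi'(0)=\beta_d$.*

*Proof.* By Theorem 2 and Proposition 3, $\psi$ is finite and convex near $0$. For each profile, $\Phi_t(g)\to\Phi_0(g)$ as $t\to0$. Hence $\psi'(0-)\ge\beta_d$, and it remains to show that $\psi'(0+)\le\beta_d$.

Let $t>0$ be small, and write $\mu(g)=t^{-1}\log E\,e^{tf_g}$. In the definition of $\Phi_t$, restrict the inner integral to $(t^2u,u)$ and apply Jensen's inequality. This gives

$$\Phi_t(g)\le\mu(g)-\int_0^1gw+2t,\qquad w(v)=\frac{\min(\log(1/v),\,2\log(1/t))}{1-t^2}.\tag{6.5}$$

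The function $w$ is a probability density bounded by $B=3\log(1/t)$. Define $M$ by $1-e^{-t(M-1)}=tB$, so that $M\sim B$.

We claim that replacing $g$ by $\tilde g=\max(g,\mu(g)-M)$ does not decrease the right side of (6.5). To see this, normalize $\mu(g)=0$ and put $m=\int(\tilde g-g)$. We have $R_g\ge R_{\tilde g}$ everywhere. Since $d\ge1$, we also have $R_g(r)\ge R_{\tilde g}(r)+m$ for $r\ge1-M$. This range contributes at least $1-e^{t(1-M)}=tB$ to the integral (6.1) for $g$. Hence

$$E\,e^{tf_{\tilde g}}\ge1+tB(e^m-1)\ge e^{tBm}.$$

Thus $\mu(\tilde g)\ge Bm\ge\int(\tilde g-g)w$, as claimed.

Repeat this replacement while $\mu(g)-\inf g>M+1$. Each step raises $\inf g$ by more than one. Once $g$ is constant, $\mu(g)-\inf g=O(1)$. So the process stops, and we may assume $\mu(g)-\inf g\le M+1$.

The variable $\xi=f_g-\inf g$ is nonnegative, and its mean is at most $M+1$. So $\Pr(\xi>2M+2)\le1/2$. Since $R_g$ is convex, $\Pr(\xi>x)\le2^{-x/(2M+2)}$ for $x\ge2M+2$. Consequently $\mu(g)\le E\,f_g+O(tM^2)$.

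Finally, $\log(1/v)$ is also a probability density, and $w(v)/\log(1/v)$ is nondecreasing. As $g$ is nondecreasing, $\int gw\ge\int g(v)\log(1/v)dv$. Altogether, $\psi(t)/t\le\beta_d+O(t\log^2(1/t))$. ∎

**Theorem 4.** *Under (U), $Z_n$ satisfies the large deviation principle with speed $n$ and rate function*

$$I(x)=\sup_{t\in\mathbf R}\,(tx-\psi(t)).$$

*The function $I$ is finite on $(0,\infty)$ and vanishes only at $\beta_d$. In particular,*

$$\Pr(Z_n\ge x)=e^{-nI(x)+o(n)}\quad(x>\beta_d),\qquad\Pr(Z_n\le x)=e^{-nI(x)+o(n)}\quad(0<x<\beta_d).$$

*Proof.* The optimal permutation is almost surely unique. By symmetry, $C_n$ has the law of $\sum_i\omega_{ii}$ conditioned on the identity being optimal. This condition defines a convex cone of matrices. Linear images of log-concave measures are log-concave [Pr], so $Z_n$ has a log-concave law.

By Proposition 3, the laws of $Z_n$ are exponentially tight. Hence every subsequence has a further subsequence that satisfies a large deviation principle with some good rate function $\tilde I$ [DZ, Lemma 4.1.23]. Applying log-concavity to short intervals around $x$, $x'$ and $(x+x')/2$ shows that $\tilde I$ is convex.

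By Varadhan's lemma [DZ, Theorem 4.3.1], together with Theorem 2 and Proposition 3,

$$\sup_x\,(tx-\tilde I(x))=\psi(t)\qquad(t<t_d).$$

If $d=1$, the profile $g=0$ shows that $\psi(t)\ge-\log(1-t)$ for $0<t<1$, and that $\psi(t)=\infty$ for $t\ge1$. The left side above is nondecreasing in $t$, because $Z_n\ge0$. So the identity holds for all real $t$. Convex duality gives $\tilde I=I$ for every such subsequence, which proves the principle.

For $x>0$, the quantity $tx-\psi(t)$ is bounded above. For $t<0$ this follows from (4.4). For $t>0$ it follows from $\psi(t)\ge\log E\,e^{tf_0}\ge tx-x^d$. So $I$ is finite and continuous on $(0,\infty)$. Its zeros are the subgradients of $\psi$ at $0$, and Lemma 4 applies. ∎

**Note 2.** Theorem 4 implies $Z_n\to\beta_d$ in probability, so $\beta_1=\pi^2/6$ by [A]. As a consistency check, take $d=1$ and the unbounded function $g(u)=\log(u/(1-u))$. Direct integration gives

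$$\Phi_t(g)=\zeta(2)+2(\zeta(2)-\zeta(3))\,t+O(t^2).$$

This agrees with the mean $\zeta(2)$ and with the asymptotic variance $4(\zeta(2)-\zeta(3))/n$ of [W1].

## 7 Concluding remarks

We have used the splitter to write the Laplace transform of the assignment cost as a volume, and have shown that a single simplex captures this volume on the exponential scale. This determines the lower tail in every pseudo-dimension, and both tails under condition (U).

Three questions remain open here. First, our upper tail result uses log-concavity to obtain a convex rate function. Differentiability of $\psi$ on $(0,t_d)$ would make that assumption unnecessary. Second, we have treated only the capacity vector $(1,\dots,1)$. Proposition 1 applies to any capacity vector after duplicating columns, but the symmetry used in Section 3 is then lost. Third, for exponential costs Wästlund [W3] conjectures that $E\,e^{zC_n}$ has no zeros in $|z|<n$. We do not prove this. Corollary 1 shows that, for large $n$, such a zero-free region cannot extend to the whole half-plane of convergence.

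## References

[A] Aldous, D., "The ζ(2) limit in the random assignment problem," *Random Structures Algorithms*, 18, pp. 381–418, 2001.

[DWXY] Ding, J., Wu, Y., Xu, J., and Yang, D., "The planted matching problem: sharp threshold and infinite-order phase transition," *Probab. Theory Related Fields*, 187, pp. 1–71, 2023.

[DZ] Dembo, A. and Zeitouni, O., *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[L] Larsson, J., "The minimum perfect matching in pseudo-dimension 0 < q < 1," *Combin. Probab. Comput.*, 30, 2021.

[LW] Linusson, S. and Wästlund, J., "A proof of Parisi's conjecture on the random assignment problem," *Probab. Theory Related Fields*, 128, pp. 419–440, 2004.

[MMX] Moharrami, M., Moore, C., and Xu, J., "The planted matching problem: phase transitions and exact results," *Ann. Appl. Probab.*, 31, pp. 2663–2720, 2021.

[Mol] Molchanov, I., "Convex geometry of max-stable distributions," *Extremes*, 11, pp. 235–259, 2008.

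[Mor] Mordant, G., "A central limit theorem for the random assignment problem," arXiv:2608.05123, 2026.

[MP] Mézard, M. and Parisi, G., "Replicas and optimization," *J. Physique Lett.*, 46, pp. 771–778, 1985.

[MPS] Malatesta, E., Parisi, G., and Sicuro, G., "Fluctuations in the random-link matching problem," *Phys. Rev. E*, 100, 032102, 2019.

[NPS] Nair, C., Prabhakar, B., and Sharma, M., "Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures," *Random Structures Algorithms*, 27, pp. 413–444, 2005.

[Po] Postnikov, A., "Permutohedra, associahedra, and beyond," *Int. Math. Res. Not.*, pp. 1026–1106, 2009.

[Pr] Prékopa, A., "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 34, pp. 335–343, 1973.

[PR] Parisi, G. and Ratiéville, M., "On the finite size corrections to some random matching problems," *Eur. Phys. J. B*, 29, pp. 457–468, 2002.

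[S] Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[SP] Stanley, R. and Pitman, J., "A polytope related to empirical distributions, plane trees, parking functions, and the associahedron," *Discrete Comput. Geom.*, 27, pp. 603–634, 2002.

[SSZ] Semerjian, G., Sicuro, G., and Zdeborová, L., "Recovery thresholds in the sparse planted matching problem," *Phys. Rev. E*, 102, 022304, 2020.

[T] Talagrand, M., "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 81, pp. 73–205, 1995.

[TN] Tokuyama, T. and Nakano, J., "Geometric algorithms for a minimum cost assignment problem," *IPSJ SIG Notes, Algorithms*, 21-7, 1991.

[V] Vitale, R., "Expected absolute random determinants and zonoids," *Ann. Appl. Probab.*, 1, pp. 293–300, 1991.

[W1] Wästlund, J., "The variance and higher moments in the random assignment problem," *Linköping Studies in Mathematics*, 8, 2005.

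[W2] Wästlund, J., "Replica symmetry of the minimum matching," *Ann. of Math.*, 175, pp. 1061–1091, 2012.

[W3] Wästlund, J., "Moment generating functions in combinatorial optimization: Bipartite matching," arXiv:2602.07563, 2026.

[X] Xu, Y., "Random matching between distinct distributions in two dimensions," arXiv:2610.40509, 2026.
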